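# Sharp stability rates for solutions of recourse problems with random costs and technology matrix

Claude

*Autonomous unpublished manuscript*

We consider two-stage stochastic programs with complete fixed linear or quadratic recourse, polyhedral first-stage constraints and a nonempty bounded solution set. Costs, right-hand sides and the technology matrix may all be random. Römisch and Schultz showed that the solution set is upper semicontinuous in the bounded Lipschitz metric, on sets of distributions with bounded moments of order $2p$, $p>1$. We derive rates for this property from assumptions on the unperturbed distribution alone, without a growth or strong convexity hypothesis.

Suppose this distribution has a density bounded away from zero on an $s$-dimensional compact convex support. We obtain the Hölder exponent $\min\{1/k,(1-1/p)/(k-1)\}$, with $k=s+2$ for a polytope and $k=2^{m-1}(2s+3)$ for a piecewise $C^{1,1}$ body, where $m$ is the number of first-stage variables. Both exponents are best possible in their classes (the second for $s\ge2$). For a possibly singular normal distribution, the worst effect of a perturbation of size $\varepsilon$ either obeys a Hölder bound or has the exact order $(\log(1/\varepsilon))^{-1/2}$, provided the moment bound is not tight. Both cases occur.

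*AMS Subject Classifications:* 90C15, 90C31.

*Key words:* Stochastic programming, quantitative stability, recourse problem, random technology matrix, error bound.

## 1. Introduction

This paper asks how far the solutions of a two-stage stochastic program can move when the distribution of its data is perturbed. The model is

$$\min\Big\{F(x,\mu):=c^Tx+\int_Z f(z,x)\,\mu(dz):\ x\in C\Big\},\tag{1.1}$$

where $C\subset\mathbb R^m$ is a nonempty convex polyhedron and, for $z=(b,a,T)$,

$$f(z,x):=\Phi(b,a-Tx),\qquad \Phi(b,y):=\max\{y^Tu-\tfrac12u^THu:\ u\in\mathbb R^r,\ Au\le b\}.\tag{1.2}$$

The matrices $A$ and $H$ are fixed, $H$ is symmetric and positive semidefinite, and

$$Au\le0,\ Hu=0\quad\text{imply}\quad u=0.\tag{1.3}$$

The set $Z$ is the polyhedral cone of all $z$ for which $Au\le b$ is solvable.

For $H=0$, $A=W^T$ and $b=q$, duality gives $f(z,x)=\min\{q^Tv:Wv=a-Tx,\ v\ge0\}$, and (1.3) means that the recourse is complete. For positive definite $H$ one obtains quadratic recourse. Thus (1.1) contains both recourse models of Römisch and Schultz [11, (3.3) and (3.4)].

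Let $\varphi(\mu)$ and $\psi(\mu)$ be the optimal value and the solution set of (1.1). Fix $p>1$ and $K>0$. Following [11], we work on the set $\mathcal P(Z;p,K)$ of Borel probability measures $\nu$ on $Z$ with $\int\|z\|^{2p}\,d\nu\le K$, equipped with the bounded Lipschitz metric

$$\beta(\mu,\nu):=\sup\Big\{\Big|\int g\,d\mu-\int g\,d\nu\Big|:\ \|g\|_{\rm BL}:=\sup|g|+\operatorname{Lip}(g)\le1\Big\}.$$

For fixed $\mu$, the object of study is the modulus

$$\Omega(\varepsilon):=\sup\{d(x,\psi(\mu)):\ x\in\psi(\nu),\ \nu\in\mathcal P(Z;p,K),\ \beta(\mu,\nu)\le\varepsilon\}.$$

If $\psi(\mu)$ is nonempty and bounded, the general stability theorem for recourse problems [11, Theorem 3.3] gives a Hölder estimate for $\varphi$. For the solutions it gives only $\Omega(\varepsilon)\to0$. A rate, with exponent $(1-1/p)/2$, is obtained in [11, Theorems 4.3, 4.4 and 4.8]. There the second stage is separable, only $a$ is random, and an interiority condition is imposed at the solution.

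Later work has followed two lines. The first rests on strong convexity or quadratic growth of the expected recourse function. Under such hypotheses, [12] proves Hölder estimates in a Wasserstein metric, and [13, 16] prove Lipschitz estimates in other distances. Schultz [15] verified strong convexity for right-hand sides with a full-dimensional density that is locally bounded below, assuming strict dual feasibility. Risk-averse extensions are given in [2].

The second line admits random costs and technology matrices. Rachev and Römisch [9] (see also [10]) bound the movement of solutions in terms of the growth function of the unperturbed problem, which they leave unspecified. Römisch and Wets [14] avoid this function by passing to approximate solutions. The recent paper [8] concerns optimal values. To our knowledge, the worst possible growth has not been determined for these models.

We determine it for three classes of distributions and thereby quantify the upper semicontinuity in [11, Theorem 3.3]. Beyond the description above, the only assumption on the program is that $\psi(\mu)$ is nonempty and bounded. Put

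$$\gamma(k):=\min\Big\{\frac1k,\ \frac{1-1/p}{k-1}\Big\}.\tag{1.4}$$

The principal cases are as follows.

- Suppose the support of $\mu$ is an $s$-dimensional polytope on which $\mu$ has a density bounded away from zero. Then $\Omega(\varepsilon)=O(\varepsilon^{\gamma(k)})$ with $k=s+2$, whatever the size of the program.
- If the polytope is replaced by a piecewise $C^{1,1}$ convex body, the same holds with $k=2^{m-1}(2s+3)$.
- If $\mu$ is normal, possibly singular, then $\Omega(\varepsilon)=O((\log(1/\varepsilon))^{-1/2})$. If moreover $\int\|z\|^{2p}d\mu<K$, then either this order is exact or a Hölder estimate holds.

The first two rates are attained by linear recourse problems with uniform distributions on affine images of a cube and of a ball ($s\ge2$), respectively. Some condition on the support is necessary: no rate holds for all uniform distributions on planar convex bodies.

Two known ideas enter the proofs. One is the lexicographic description of extreme points of set-valued integrals, due to Olech [7]. The other is facial reduction [1], as used for error bounds in [6, 18, 20]. The main new step shows that a fixed fraction of an optimal second-stage multiplier can be chosen piecewise affine in $(b,a,T)$. This turns the growth problem into a question about a semi-infinite system of linear inequalities.

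Section 2 relates $\Omega$ to the growth of the objective, and Section 3 proves the growth estimates. Section 4 contains the main stability result for compact supports (Theorem 4.1) and the examples showing its sharpness. Section 5 treats unbounded supports (Theorems 5.1 and 5.2).

## 2. On growth and stability

Norms are Euclidean, $B(z,t)$ is the closed ball, and $t^+:=\max\{t,0\}$. The letters $L$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the program, on $\mu,p,K$, and on a given bounded set $X\subset\mathbb R^m$. We abbreviate

$$\Psi:=\psi(\mu),\qquad G(x):=F(x,\mu)-\varphi(\mu).$$

We often use Hoffman's theorem [5]: the distance from a point to the solution set of a consistent finite system of linear inequalities is at most $L$ times the largest violation, with $L$ depending only on the coefficient matrix.

**Lemma 2.1.** *The set $U(b,y)$ of maximizers in (1.2) is nonempty and compact. The function $f(z,\cdot)$ is convex, $\partial_xf(z,x)=-T^TU(b,a-Tx)$, and $f(tz,x)=t^2f(z,x)$ for $t\ge0$. For $x,x'$ in a bounded set and $z,z'\in Z$,*

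$$|f(z,x)-f(z,x')|\le L\|z\|^2\|x-x'\|,\qquad |f(z,x)-f(z',x)|\le L\max\{\|z\|,\|z'\|\}\|z-z'\|.$$

**Proof.** Let $(b_n,y_n)$ be bounded, and let $u_n$ be feasible points whose objective values are bounded below. If $\|u_n\|\to\infty$, any cluster point of $u_n/\|u_n\|$ contradicts (1.3). Hence $U(b,y)$ is nonempty and compact.

By Hoffman's theorem there is always a feasible point of norm at most $L\|b\|$. The same argument therefore bounds $U(b,y)$ uniformly for bounded $(b,y)$. Scaling $u$ gives the homogeneity of $f$ and the bound $\|u\|\le L\|(b,y)\|$ on $U(b,y)$.

The function $\Phi(b,\cdot)$ is the conjugate of a closed convex function, so its subdifferential is $U(b,\cdot)$. Finally, for $u\in U(b,y)$ there is $u'$ with $Au'\le b'$ and $\|u-u'\|\le L\|b-b'\|$. Comparing objective values gives

$$\Phi(b,y)-\Phi(b',y')\le L\max\{\|(b,y)\|,\|(b',y')\|\}\,\|(b,y)-(b',y')\|,$$

which implies both estimates. □

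The next result passes from growth to stability. Its first estimate is essentially [11, Proposition 3.2]. The second uses the Lipschitz constant of the perturbation, as in Shapiro [16].

**Proposition 2.2.** *Let $\mu\in\mathcal P(Z;p,K)$, and let $\Psi$ be nonempty and bounded. If $\varepsilon>0$ is small enough, $\nu\in\mathcal P(Z;p,K)$ and $\beta(\mu,\nu)\le\varepsilon$, then $\psi(\nu)\ne\emptyset$. Moreover, every $x\in\psi(\nu)$ satisfies $t:=d(x,\Psi)<1$ and*

$$G(x)\le L\varepsilon^{1-1/p}.\tag{2.1}$$

*If $\mu$ has compact support, then also*

$$G(x)\le L(\varepsilon+t\,\varepsilon^{1-1/p}).\tag{2.2}$$

**Proof.** Let $x\in C$, let $x^0$ be its projection onto $\Psi$, and suppose that

$$F(x,\nu)\le F(x^0,\nu).\tag{2.3}$$

Assume first that $t=\|x-x^0\|\le1$. With $g:=f(\cdot,x)-f(\cdot,x^0)$ we have $G(x)\le\int g\,d(\mu-\nu)$. We split $g=\chi g+(1-\chi)g$.

Take $\chi(z):=\min\{1,(2-\|z\|/R)^+\}$ with $R:=\varepsilon^{-1/(2p)}$. Lemma 2.1 gives $\|\chi g\|_{\rm BL}\le LR^2$ and $\int(1-\chi)|g|\,d(\mu+\nu)\le LR^{2-2p}$. This proves (2.1).

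For compact support take instead $\chi(z):=(1-d(z,\operatorname{supp}\mu))^+$. Then $\|\chi g\|_{\rm BL}\le L$, $\int(1-\chi)\,d\mu=0$ and $\int(1-\chi)\,d\nu\le2\varepsilon$. Hölder's inequality gives $\int(1-\chi)|g|\,d\nu\le LtK^{1/p}(2\varepsilon)^{1-1/p}$, which proves (2.2).

On the compact set $\{x\in C:d(x,\Psi)=1\}$ the function $G$ is bounded away from zero. For small $\varepsilon$, (2.1) therefore excludes (2.3) when $t=1$. Convexity along $[x^0,x]$ then excludes it when $t>1$. So $F(\cdot,\nu)$ attains its minimum over $C$, and all minimizers satisfy (2.3) with $t<1$. □

Conversely, slow growth forces instability. For linear perturbations of an objective this principle is well known (see, e.g., [3]). Here we produce a comparable perturbation by changing the distribution.

**Proposition 2.3.** *Let $\int\|z\|^{2p}d\mu<K$, and let $\Psi$ be nonempty and bounded. There are $L,\kappa>0$ such that, if $x\in C$, $0<t:=d(x,\Psi)\le\frac12$ and $G(x)\le\kappa t$, then*

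$$\Omega\big(L\,(G(x)/t)^{p/(p-1)}\big)\ge t/2.$$

**Proof.** Let $x^0$ be the projection of $x$ onto $\Psi$, and put $v:=(x-x^0)/t$. Fix a unit vector $w\in\mathbb R^r$, and put

$$b^*:=(1,\dots,1)^T,\qquad z^*:=(b^*,\ (1+v^Tx^0)w,\ wv^T).$$

Then $\|z^*\|\le L$ and $f(z^*,x')=\phi(v^T(x'-x^0))$, where $\phi(\zeta):=\Phi(b^*,(1-\zeta)w)$.

The set $\{u:Au\le b^*\}$ is a neighbourhood of $0$. Hence $\phi\ge0$, $\phi(1)=0$ and $\phi(\frac12)>0$. By convexity, all slopes of $\phi$ on $(-\infty,\frac12]$ are at most $-2\phi(\frac12)$.

For small $\delta>0$, let $\mu'$ be the image of $\mu$ under $z\mapsto(1-\delta)^{-1/2}z$. Let $\nu$ be the sum of $(1-\delta)\mu'$ and an atom of mass $\delta$ at $\eta\delta^{-1/(2p)}z^*$. For a sufficiently small fixed $\eta>0$ and all small $\delta$, we have $\nu\in\mathcal P(Z;p,K)$ and $\beta(\mu,\nu)\le L\delta$. By homogeneity,

$$F(x',\nu)=F(x',\mu)+\eta^2\delta^{1-1/p}\phi(v^T(x'-x^0)).$$

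Since $\phi\ge0$ and $F(\cdot,\mu)$ has bounded level sets in $C$, the set $\psi(\nu)$ is nonempty.

If $x'\in C$ and $d(x',\Psi)\le t/2$, then $v^T(x'-x^0)\le t/2$. Consequently,

$$F(x',\nu)-F(x,\nu)\ge\eta^2\delta^{1-1/p}\phi(\tfrac12)\,t-G(x).$$

Choose $\delta$ so that the right-hand side equals $G(x)>0$. This $\delta$ is small when $\kappa$ is small, and no such $x'$ then belongs to $\psi(\nu)$. □

In all examples below, $c=0$ and $f$ is a sum of terms

$$q\max\{0,y_1,\dots,y_n\}=\min\{qv_0:\ v_0-v_l=y_l\ (1\le l\le n),\ v\ge0\},\qquad q\ge0.$$

They are therefore problems with complete linear recourse. The data $z$ are injective affine functions of a random vector $\xi$, and $K$ is any number larger than $\int\|z\|^{2p}d\mu$.

**Example 2.4.** Let $w_n\in(0,1]$ decrease to $0$. Let $\xi$ be uniform on the closed convex hull of $(0,-1)$ and the points $(\pm w_n,-w_n/n)$, $n\ge1$. Take $C=\mathbb R$ and $f=(x\xi_1+\xi_2)^+$.

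Then $\Psi=\{0\}$ and $G(1/n)\le w_n/n$. Proposition 2.3 gives $\Omega(w_n)\ge1/(2n)$ for large $n$. Since $w_n$ may decrease arbitrarily fast, no rate is valid for all uniform distributions on convex bodies.

## 3. Growth of expected recourse functionals

In this section $\mu$ may be any finite measure on $Z$ with finite second moments and $\Psi\ne\emptyset$. We assume that

$$\mu=\mu_1+\dots+\mu_J,\quad\text{where each }\mu_j\text{ is a nonzero measure with convex support }\Xi_j.\tag{3.1}$$

Put $\tau:=1$ if $H=0$ and $b$ is constant on each $\Xi_j$, as happens for linear recourse with deterministic costs. Otherwise put $\tau:=2$. Fix $\bar x\in\Psi$. We write $A_I$ for the submatrix of $A$ with rows in $I$.

**Lemma 3.1.** *There are a selection $u(z)\in U(b,a-T\bar x)$ and a finite partition of $Z$ into relatively open convex polyhedra, called cells, with the following properties.*

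(a) *On each cell, $u$ is affine and the set of active constraints in $Au(z)\le b$ is constant. If $H=0$, then $u(z)$ is a vertex of $\{u:Au\le b\}$.*

(b) *The nonnegative function*

$$\Delta(z,x):=f(z,x)-(a-Tx)^Tu(z)+\tfrac12u(z)^THu(z)$$

*satisfies*

$$G(x)\ge\frac1{m+1}\int\Delta(z,x)\,\mu(dz)\qquad(x\in C).\tag{3.2}$$

**Proof.** The set $\partial F(\bar x,\mu)$ is compact and convex. Since the integrand and its integral are finite and convex, this set consists of the vectors $c+\int g\,d\mu$, where $g$ runs through the measurable selections of $\partial_xf(\cdot,\bar x)$ [17, Theorem 7.47].

By optimality it contains a vector $g_0$ with $g_0^T(x-\bar x)\ge0$ on $C$. By the theorems of Minkowski and Carathéodory,

$$g_0=\theta g_1+(1-\theta)g_2,$$

where $1/(m+1)\le\theta\le1$, $g_1$ is an extreme point of $\partial F(\bar x,\mu)$, and $g_2\in\partial F(\bar x,\mu)$.

There is an orthonormal basis $e_1,\dots,e_m$ such that $g_1$ lexicographically maximizes $(e_1^Tg,\dots,e_m^Tg)$ over $\partial F(\bar x,\mu)$. To find it, take a supporting hyperplane at $g_1$ and repeat inside that hyperplane. Write $y:=a-T\bar x$, and let $u(z)$ be the unique lexicographic maximizer over $U(b,y)$ of

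$$V(z,u):=(-u^TTe_1,\dots,-u^TTe_m,\ u_1,\dots,u_r).$$

This is an extreme point of $U(b,y)$, and hence a vertex of the feasible set if $H=0$.

We show that the graph of $u(\cdot)$ is a Boolean combination of finitely many half-spaces. Let $Au\le b$, with active set $I$. Then $u\in U(b,y)$ if and only if $y-Hu$ lies in the cone generated by the rows of $A_I$. In that case

$$U(b,y)=\{u+w:\ A(u+w)\le b,\ Hw=0,\ y^Tw=0\},$$

and $y^Tw\le0$ on the cone $\{w:A_Iw\le0,\ Hw=0\}$. Hence such a point $u$ equals $u(z)$ if and only if $(y^Tw,V(z,w))$ is lexicographically nonpositive for every $w$ in this cone.

The lexicographically nonpositive vectors form a convex cone, so it suffices to test finitely many generators $w$, which depend only on $I$. For fixed $w$, the vector $(y^Tw,V(z,w))$ is affine in $z$. This proves the claim.

Consider the arrangement of all hyperplanes occurring in this description, including those of $Au\le b$. It divides the graph into finitely many relatively open convex polyhedra. A convex graph is the graph of an affine map, so their projections to $Z$ are cells as in (a).

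The vector $-T^Tu(z)$ is the lexicographic maximum of $\partial_xf(z,\bar x)$ in the basis $(e_l)$. Integration preserves the lexicographic order, and hence $g_1=c-\int T^Tu(z)\,\mu(dz)$. For $x\in C$, the subgradient inequality for $g_2$ now gives

$$G(x)\ge G(x)-g_0^T(x-\bar x)\ge\theta\,[G(x)-g_1^T(x-\bar x)]=\theta\int\Delta(z,x)\,\mu(dz).\qquad\square$$

We next describe $\Psi$ by linear inequalities. A *piece* of $\Xi_j$ is a set $Q=\operatorname{cl}(P\cap\Xi_j)$, where $P$ is a cell and $P\cap\Xi_j$ has the dimension of $\Xi_j$. The pieces cover $\Xi_j$, because their union is closed and dense in it. Each piece is the intersection of $\Xi_j$ with a polyhedron, and its relative interior $\operatorname{ri}Q$ lies in $P$.

Let $I$ be the active set on $P$, and let $u_P$ be an affine map that agrees with $u$ on $P$. Choose finitely many unit vectors $n$ generating the cone $\{w:A_Iw\le0\}$. With each of them associate

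$$\ell(z,x):=n^T(a-Tx-Hu_P(z)),$$

which is affine in each argument separately. For $z\in P$, the optimality conditions for (1.2) say that $\Delta(z,x)=0$ if and only if all these numbers $\ell(z,x)$ are nonpositive.

Enumerate all resulting pairs as $(Q_i,\ell_i)$. When $i$ is given, $j$ denotes the index of the support from which $Q_i$ arose. Fix points $z_i^\circ\in\operatorname{ri}Q_i$, and put

$$h_i(x):=\sup_{z\in Q_i}\ell_i(z,x),\qquad S:=\{x:\ h_i(x)\le0\text{ for all }i\}.$$

The set $S$ is closed and convex, and it contains $\bar x$.

**Proposition 3.2.** (a) *For each bounded $X$ there are $\kappa_0,\kappa_1\in(0,\frac14]$ such that, if $x\in X$, $z\in Q_i$, $0<\rho\le1$ and $\ell_i(z,x)\ge\rho$, then*

$$\Delta(\cdot,x)\ge\kappa_1\rho^\tau\quad\text{on}\quad\Xi_j\cap B\big(z+\kappa_0\rho(z_i^\circ-z),\ \kappa_1\rho\big).$$

(b) *There is an affine function $\Lambda\le F(\cdot,\mu)$ that agrees with $F(\cdot,\mu)$ on $S$. For any such $\Lambda$, the polyhedron $D:=\{x\in C:\Lambda(x)\le\varphi(\mu)\}$ satisfies*

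$$\Psi=S\cap D,\qquad d(x,D)\le L\,G(x)\quad(x\in C).$$

**Proof.** (a) Let $P,I,n$ belong to the index $i$. Let $\sigma(z)$ be the minimum of $1$ and the slacks $(b-Au_P(z))_l$, $l\notin I$. This function is concave, nonnegative on $Q_i$ and positive on $\operatorname{ri}Q_i$.

Choose a closed ball $B^\circ\subset\operatorname{ri}Q_i$ in the affine hull of $\Xi_j$, centred at $z_i^\circ$. For $t:=\kappa_0\rho$, the ball $(1-t)z+tB^\circ$ lies in $\operatorname{ri}Q_i$. If $\kappa_0$ is small, each of its points $z'$ satisfies

$$\sigma(z')\ge\kappa t,\qquad \ell_i(z',x)\ge(1-t)\rho-Lt\ge\rho/2.$$

These constants do not depend on $z$. For $0\le\eta\le\kappa\sigma(z')$, the point $u(z')+\eta n$ is feasible in (1.2). Therefore

$$\Delta(z',x)\ge\eta\,\ell_i(z',x)-\tfrac12\eta^2\|H\|.$$

Taking for $\eta$ a small multiple of $\rho$ gives $\Delta(z',x)\ge\kappa\rho^2$.

If $\tau=1$, the affine map $u$ takes finitely many values on the convex set $P\cap\Xi_j$, so it is constant there. Then $\sigma$ is a positive constant on $Q_i$. Since $H=0$, a constant $\eta$ gives $\Delta(z',x)\ge\kappa\rho$.

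(b) If $z$ lies in the relative interior of a piece, then $\Delta(z,\cdot)=0$ on $S$, so $f(z,\cdot)$ is affine on $S$. By continuity this holds for all $z\in\operatorname{supp}\mu$. Thus $F(\cdot,\mu)$ is affine on $S$, and a subgradient at a point of $\operatorname{ri}S$ provides $\Lambda$.

Balls centred in $\Xi_j$ have positive $\mu_j$-measure. So (a) and (3.2) show that $\Psi\subset S$, and $\Psi=S\cap D$ follows. The last estimate follows from Hoffman's theorem and $\Lambda-\varphi(\mu)\le G$. □

For polyhedral supports, the growth is controlled by the mass of small balls. Define

$$M(t):=\inf\big(\{1\}\cup\{\mu_j(B(z,t)):\ 1\le j\le J,\ z\in\Xi_j,\ \|z\|\le1/t\}\big),\qquad t>0.$$

This function is nondecreasing, and it is positive by a finite covering argument.

**Theorem 3.3.** *Let all $\Xi_j$ in (3.1) be polyhedra, not necessarily bounded. Then $\Psi$ is a polyhedron. For each bounded $X$ there is $\kappa>0$ such that*

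$$G(x)\ge\kappa\,t^\tau M(\kappa t)\qquad\text{whenever }x\in C\cap X\text{ and }t:=d(x,\Psi)>0.$$

**Proof.** Write $Q_i$ as the convex hull of finitely many points $z_l$ plus the cone generated by finitely many vectors $w_l$. Then $h_i(x)\le0$ is equivalent to the finite system of affine inequalities

$$\ell_i(z_l,x)\le0,\qquad \ell_i(z_1+w_l,x)-\ell_i(z_1,x)\le0.\tag{3.3}$$

Hence $\Psi=S\cap D$ is a polyhedron. By Hoffman's theorem, $x$ violates either $\Lambda\le\varphi(\mu)$ or one of the inequalities (3.3) by at least $\kappa t$. In the first case $G(x)\ge\kappa t$.

If $\ell_i(z_l,x)\ge\kappa t$, apply Proposition 3.2(a) with $\rho=\min\{1,\kappa t\}$. By (3.2), $G(x)\ge\kappa t^\tau\mu_j(B(z',\kappa t))$ for some $z'\in\Xi_j$ with $\|z'\|\le L$.

If an inequality of the second kind is violated by $\kappa t$, then $\ell_i(z_1+(L/t)w_l,x)\ge1$ for a suitable $L$. Taking $\rho=1$ gives $G(x)\ge\kappa\mu_j(B(z',\kappa))$ for some $z'\in\Xi_j$ with $\|z'\|\le L/t$.

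Since $t$ is bounded, each of the three estimates implies the assertion. □

We turn to curved supports.

**Definition 3.4.** Let $0<\alpha\le1$. A compact convex set is *piecewise $C^{1,\alpha}$* if, within its affine hull, it is given by finitely many inequalities $g_l\le0$. Here the $g_l$ are convex, have locally $\alpha$-Hölder gradients, and are all negative at some common point. A decomposition (3.1) is *$s$-regular*, where $s>0$, if all $\Xi_j$ are compact and, for some $\kappa>0$,

$$\mu_j(B(z,t))\ge\kappa t^s\qquad(z\in\Xi_j,\ 0<t\le1,\ 1\le j\le J).\tag{3.4}$$

Condition (3.4) holds if $\dim\Xi_j\le s$ and each $\mu_j$ has a density bounded away from zero on $\Xi_j$, relative to Lebesgue measure on the affine hull. With a suitable $s$, it also holds for beta, triangular and Dirichlet distributions.

For the rest of this section, let (3.1) be $s$-regular with piecewise $C^{1,\alpha}$ supports. The pieces $Q_i$ are then piecewise $C^{1,\alpha}$ as well, and their defining functions are negative at $z_i^\circ$. Put

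$$\lambda:=1+1/\alpha,\qquad k_0:=\lambda(s+\tau)-1\ \ge\ s+\tau.$$

Gradients with respect to $z$ and normal cones to $Q_i$ are taken in the linear space parallel to the affine hull of $Q_i$. The gradient $\nabla_z\ell_i(x)$ is an affine function of $x$.

**Lemma 3.5.** *Let $\bar z\in Q_i$, let $N$ be the normal cone to $Q_i$ at $\bar z$, and put $\delta(x):=d(\nabla_z\ell_i(x),N)$. Then $N$ is polyhedral. For $x$ in a bounded set with $\ell_i(\bar z,x)=0$,*

$$\delta(x)\le L\,h_i(x)^{1/\lambda}.\tag{3.5}$$

*If in addition $x\in C$, then*

$$\delta(x)\le L\,G(x)^{1/k_0}.\tag{3.6}$$

**Proof.** Let $g_l$ be the defining functions of $Q_i$. By Slater's condition, $N$ is generated by the gradients of those that vanish at $\bar z$.

Suppose $\delta:=\delta(x)>0$. By Moreau's decomposition, the polar of $N$ contains a unit vector $v$ with $v^T\nabla_z\ell_i(x)=\delta$. Consider the curve

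$$z(t):=\bar z+tv+L_0t^{1+\alpha}(z_i^\circ-\bar z),\qquad t\ge0.$$

If $g_l(\bar z)=0$ and $\|z(t)-\bar z\|\le2t\le1$, convexity and the Hölder condition give

$$g_l(z(t))\le L_0t^{1+\alpha}g_l(z_i^\circ)+L(2t)^{1+\alpha}.$$

We can therefore fix $L_0$ large and then $t_0>0$ small, independently of $v$, so that $z(t)\in Q_i$ and $\|z(t)-z(t')\|\ge|t-t'|/2$ for $t,t'\in[0,t_0]$.

Along the curve, $\ell_i(z(t),x)\ge t\delta-Lt^{1+\alpha}$. Put $t_1:=\kappa\delta^{1/\alpha}$ and $\rho:=t_1\delta/2$, so that $\rho$ is a fixed multiple of $\delta^\lambda$. Since $\delta$ is bounded, a small $\kappa$ ensures that $2t_1\le t_0$, $\rho\le1$ and

$$\ell_i(z(t),x)\ge\rho\qquad(t_1\le t\le2t_1).$$

This proves (3.5).

Now apply Proposition 3.2(a) at each of these points $z(t)$. The centres of the balls belonging to $t$ and $t'$ are at least $|t-t'|/4$ apart. Parameters spaced $9\kappa_1\rho$ apart thus give at least $t_1/(9\kappa_1\rho)\ge\kappa/\delta$ disjoint balls. By (3.2) and (3.4),

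$$G(x)\ge\kappa\delta^{-1}\rho^{s+\tau}\ge\kappa\delta^{k_0}.\qquad\square$$

**Theorem 3.6.** *Let (3.1) be $s$-regular with piecewise $C^{1,\alpha}$ supports, and put $k:=\lambda^{m-1}k_0$. For each bounded $X$ there is $\kappa>0$ such that*

$$G(x)\ge\kappa\,d(x,\Psi)^k\qquad(x\in C\cap X).$$

**Proof.** The residual $R(x):=d(x,D)+\sum_ih_i(x)^+$ is Lipschitz continuous and vanishes exactly on $\Psi$. Proposition 3.2, (3.2) and (3.4) give

$$R(x)\le L\,G(x)^{1/(s+\tau)}\le L\,G(x)^{1/k_0}\qquad(x\in C\cap X).\tag{3.7}$$

Let $E$ be an affine subspace containing $\Psi$. Call $i$ *singular on $E$* if $\ell_i(\bar z_i,\cdot)$ vanishes on $E$ for some $\bar z_i\in Q_i$. Fix such a point for each singular $i$, and let $\delta_i$ be the corresponding function from Lemma 3.5. For $x\in E$ we then have $h_i(x)\le0$ if and only if $\delta_i(x)=0$. Let $\delta_E$ be the sum of the $\delta_i$ over the singular indices.

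We claim that there is a set $E'$, equal either to $\Psi$ or to a hyperplane of $E$ containing $\Psi$, such that

$$d(x,E')\le L\,(R(x)+\delta_E(x))\quad\text{on bounded subsets of }E.\tag{3.8}$$

The set $D_E:=\{x\in D\cap E:\delta_E(x)=0\}$ is a polyhedron containing $\Psi$. By Hoffman's theorem, $d(x,D_E)\le L(R(x)+\delta_E(x))$ on $E$. Since $R$ is Lipschitz, it suffices to prove $d(x,E')\le LR(x)$ on bounded subsets of $D_E$.

If all indices are singular, then $D_E=\Psi$, and we take $E'=\Psi$. Otherwise let $h$ be the maximum of the nonsingular $h_i$, so that $\Psi=\{x\in D_E:h(x)\le0\}$. There are two cases.

*Case 1: $h(x^0)<0$ for some $x^0\in D_E$.* If $x\in D_E$ and $h(x)>0$, convexity gives

$$x+\frac{h(x)}{h(x)-h(x^0)}\,(x^0-x)\in\Psi.$$

So the claim holds with $E'=\Psi$.

*Case 2: $h\ge0$ on $D_E$.* Then $\bar x$ minimizes $h$ over $D_E$, with value $0$. The function $h$ is the maximum of a compact family of affine functions, so its subdifferential is the convex hull of the active gradients. Hence there are weights $\pi_l>0$ and finitely many functions $\phi_l=\ell_{i_l}(z_l,\cdot)$, with $i_l$ nonsingular and $z_l\in Q_{i_l}$, such that

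$$\sum_l\pi_l\phi_l\ge0\quad\text{on }D_E.$$

Each $\phi_l$ is at most $R$, so $|\phi_1|\le LR$ on $D_E$. In particular $\phi_1$ vanishes on $\Psi$. It does not vanish on all of $E$, because $i_1$ is nonsingular. The claim therefore holds with $E':=\{x\in E:\phi_1(x)=0\}$.

Start from $E_0:=\mathbb R^m$ and put $E_{l+1}:=E_l'$ until $\Psi$ is reached. Every step either ends the process or lowers the dimension by one, and a single point containing $\Psi$ equals $\Psi$. Thus $E_n=\Psi$ for some $1\le n\le m$.

Let $x\in C\cap X$ and $\varepsilon_l:=d(x,E_l)$. Since $x\in E_0$, the estimates (3.6)–(3.8) give $\varepsilon_1\le LG(x)^{1/k_0}$. For $1\le l<n$, the projection $x'$ of $x$ onto $E_l$ satisfies $R(x')\le R(x)+L\varepsilon_l$. Applying (3.8) and (3.5) at $x'$, and using that all these quantities are bounded, we obtain

$$\varepsilon_{l+1}\le\varepsilon_l+L\big(R(x')+R(x')^{1/\lambda}\big)\le L\,(R(x)+\varepsilon_l)^{1/\lambda}.$$

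By induction and (3.7), $d(x,\Psi)=\varepsilon_n\le LG(x)^{1/(\lambda^{n-1}k_0)}\le LG(x)^{1/k}$. □

## 4. Hölder stability for compact supports

We can now state the main result. Recall that $\tau=2$ is always admissible and that $\tau=1$ for linear recourse with deterministic costs under $\mu$.

**Theorem 4.1.** *Consider (1.1)–(1.3). Let $\mu\in\mathcal P(Z;p,K)$ have an $s$-regular decomposition (3.1), and let $\psi(\mu)$ be nonempty and bounded. Assume one of the following.*

(i) *All $\Xi_j$ are polytopes. In this case put $k:=s+\tau$.*

(ii) *All $\Xi_j$ are piecewise $C^{1,\alpha}$. In this case put $k:=\lambda^{m-1}(\lambda(s+\tau)-1)$, where $\lambda=1+1/\alpha$.*

*Then there are $L,\varepsilon_0>0$ such that every $\nu\in\mathcal P(Z;p,K)$ with $\beta(\mu,\nu)\le\varepsilon_0$ satisfies*

$$\psi(\nu)\ne\emptyset\qquad\text{and}\qquad\sup_{x\in\psi(\nu)}d(x,\psi(\mu))\le L\,\beta(\mu,\nu)^{\gamma(k)},$$

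*with $\gamma(k)$ as in (1.4).*

**Proof.** We may assume $\varepsilon:=\beta(\mu,\nu)>0$. In case (i), $M(t)\ge\kappa t^s$ for $t\le1$. So in both cases Theorem 3.3 or Theorem 3.6 gives $G(x)\ge\kappa t^k$ for $x\in C$ with $t=d(x,\Psi)\le1$.

By Proposition 2.2, $\psi(\nu)$ is nonempty and its points satisfy $\kappa t^k\le L(\varepsilon+t\varepsilon^{1-1/p})$. Hence $t^k\le L\varepsilon$ or $t^{k-1}\le L\varepsilon^{1-1/p}$. □

The perturbation $\nu$ is restricted only by the moment bound. It may be discrete, may leave the support of $\mu$, and may randomize data that are deterministic under $\mu$. If $\psi(\mu)$ is a singleton, the estimate bounds the Hausdorff distance.

**Remark 4.2.** Suppose the second stage splits into independent blocks. Then $f(z,x)=\sum_lf(z^{(l)},x)$, where $z^{(l)}$ keeps the data of block $l$ and is zero elsewhere. Section 3 applies to the sum of the distributions of the $z^{(l)}$, so the assumptions are needed only for these marginals.

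For example, consider simple recourse where only the right-hand side is random, with marginal densities bounded away from zero on compact intervals as supports. Then $s=\tau=1$, and the exponent is $\min\{\frac12,1-1/p\}$. This exceeds the exponent $(1-1/p)/2$ of [11, Theorem 4.3], and no condition on the location of the solutions is needed.

The following examples show that Theorem 4.1 is sharp for all $m,p,\tau,\alpha$, and for all integers $s\ge1$ in case (i) and $s\ge2$ in case (ii). The chain of inequalities in the second example is modelled on the familiar worst case for conic error bounds (cf. [18]).

**Example 4.3.** (i) Let $\xi$ be uniform on $[0,1]^s$, let $C=\mathbb R\times\{0\}^{m-1}$, and put

$$f=(-x_1)^++\xi_1^{\tau-1}\max\{0,x_1,\xi_1,\dots,\xi_s\}.$$

Then $\Psi=\{0\}$. The points $x(t):=(t,0,\dots,0)$, $0<t\le1$, satisfy $G(x(t))\le t^{s+\tau}=t^k$.

(ii) Let $s\ge2$, and let $\xi$ be uniform on $\{\xi:\sum_l|\xi_l|^{1+\alpha}\le1\}$. Take $C=\mathbb R^m$ and

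$$f=(-x_1)^++\sum_{i=1}^{m-1}(x_i\xi_1+\xi_2-1-x_{i+1})^++(1-\xi_2)^{\tau-1}\max\{0,\ x_m\xi_1+\xi_2-1,\ \pm\xi_3,\dots,\pm\xi_s\}.$$

Every term is minimal at $x=0$. The maximum of $x_i\xi_1+\xi_2$ over the support is $(1+|x_i|^\lambda)^{1/\lambda}$, and it is attained with $\xi_3=\dots=\xi_s=0$. Hence the expectation of the last term is minimal only for $x_m=0$. The $i$th term of the sum vanishes almost surely if and only if

$$(1+|x_i|^\lambda)^{1/\lambda}\le1+x_{i+1}.$$

Backward induction gives $\Psi=\{0\}$.

Let $x(t):=(t,t^\lambda,\dots,t^{\lambda^{m-1}})$ for $0<t\le1$, and let $w:=t^{\lambda^{m-1}}$. At $x(t)$ only the last term differs from its value at $0$. It does so only where $1-\xi_2<w\xi_1$ and $|\xi_l|<w\xi_1$ for $l\ge3$.

On the support, $|\xi_1|^{1+\alpha}\le2(1-\xi_2)$. These conditions therefore force $0<\xi_1\le(2w)^{\lambda-1}$. The event has probability at most $Lw^{\lambda-1}w^{\lambda(s-1)}$, and on it the increase is at most $Lw^{\lambda\tau}$. Thus

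$$G(x(t))\le Lw^{\lambda(s+\tau)-1}=Lt^k.$$

*Lower bounds in both cases.* Proposition 2.3, applied at $x(t)$, gives $\Omega(\varepsilon)\ge\kappa\varepsilon^{(1-1/p)/(k-1)}$ for small $\varepsilon$.

For the other bound, obtain $\nu$ from $\mu$ by replacing the term $(-x_1)^+$ with $(t-x_1)^+$, with probability $\delta$ and independently of $\xi$. This shifts one right-hand side by $t$. Hence $\beta(\mu,\nu)\le\delta t$, and $\nu\in\mathcal P(Z;p,K)$ for small $t$.

The difference $F(x,\nu)-F(x,\mu)$ is nonnegative, vanishes at $x(t)$, and is at least $\delta t/2$ when $x_1\le t/2$. Take $\delta=Lt^{k-1}$ with $L$ large. Then $\psi(\nu)$ is nonempty and all its points satisfy $x_1>t/2$. It follows that $\Omega(\varepsilon)\ge\kappa\varepsilon^{1/k}$. Together with Theorem 4.1,

$$\kappa\,\varepsilon^{\gamma(k)}\le\Omega(\varepsilon)\le L\,\varepsilon^{\gamma(k)}\qquad\text{for all small }\varepsilon.$$

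The growth estimates also give a counterpart for solutions of the empirical result [11, Corollary 3.4]. Let $\hat\mu_n$ be the empirical measure of $n$ independent observations from $\mu$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.1, let $C$ be bounded. Then*

$$\mathsf E\Big[\sup_{x\in\psi(\hat\mu_n)}d(x,\psi(\mu))^{k-1}\Big]\le Ln^{-1/2}.$$

**Proof.** Let $\mathcal G$ consist of the functions $(f(\cdot,x)-f(\cdot,x'))/\|x-x'\|$ with distinct $x,x'\in C$. Comparing $x\in\psi(\hat\mu_n)$ with its projection onto $\Psi$, and using growth of order $k$ on $C$, gives

$$\kappa\,d(x,\Psi)^{k-1}\le\sup_{g\in\mathcal G}\Big|\int g\,d(\hat\mu_n-\mu)\Big|.$$

By continuity the supremum may be taken over a countable subclass. The class is uniformly bounded on $\operatorname{supp}\mu$. Its subgraphs form a semialgebraic family, and hence a Vapnik–Chervonenkis class [4, Chapter 5]. For such a class the expected supremum is at most $Ln^{-1/2}$ [19, Theorems 2.6.7 and 2.14.1]. □

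## 5. Stability for unbounded supports

For polyhedral supports, an explicit modulus is available without compactness and without any density. Put

$$\omega(\varepsilon):=\sup\{t>0:\ t^\tau M(t)\le\varepsilon\}.$$

Since $M$ is positive and nondecreasing, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

**Theorem 5.1.** *Consider (1.1)–(1.3). Let $\mu\in\mathcal P(Z;p,K)$ have a decomposition (3.1) with polyhedral supports, and let $\psi(\mu)$ be nonempty and bounded. Then, for small $\varepsilon$,*

$$\Omega(\varepsilon)\le L\,\omega(\varepsilon^{1-1/p}).$$

*Suppose in particular that, for some $\eta>0$, each $\mu_j$ has a density at least $\kappa\exp(-L\|z\|^\eta)$ on $\Xi_j$, relative to Lebesgue measure on its affine hull. Then $\Omega(\varepsilon)\le L(\log(1/\varepsilon))^{-1/\eta}$ for small $\varepsilon$.*

**Proof.** By Theorem 3.3 and (2.1), a perturbed solution at distance $t>0$ from $\Psi$ satisfies $\kappa t^\tau M(\kappa t)\le L\varepsilon^{1-1/p}$. After decreasing $\kappa$, this gives $(\kappa t)^\tau M(\kappa t)\le\varepsilon^{1-1/p}$, which proves the first assertion.

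For small $t$ and $z\in\Xi_j$ with $\|z\|\le1/t$, the set $\Xi_j\cap B(z,t)$ contains the image of a fixed relative ball in $\Xi_j$ under the homothety with centre $z$ and ratio $\kappa t^2$. The density bound therefore gives $t^\tau M(t)\ge\exp(-Lt^{-\eta})$. The second assertion follows. □

For normal distributions, there is no behaviour between this logarithmic rate and a Hölder rate.

**Theorem 5.2.** *Consider (1.1)–(1.3). Let $\mu$ be a possibly singular normal distribution, or such a distribution conditioned on a convex polyhedron of positive probability. Assume that its support lies in $Z$ and has dimension $s$, that $\int\|z\|^{2p}d\mu<K$, and that $\psi(\mu)$ is nonempty and bounded. Then exactly one of the following holds.*

(a) *On each bounded subset of $C$ one has $G(x)\ge\kappa\,d(x,\psi(\mu))^{s+\tau}$, and $\Omega(\varepsilon)\le L\varepsilon^{(1-1/p)/(s+\tau)}$ for small $\varepsilon$.*

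(b) *For small $\varepsilon$,*

$$\kappa(\log(1/\varepsilon))^{-1/2}\le\Omega(\varepsilon)\le L(\log(1/\varepsilon))^{-1/2}.$$

**Proof.** The alternatives exclude each other. We use Section 3 with $J=1$. The relative boundaries of the pieces are $\mu$-null, so $\int\Delta(z,x)\,\mu(dz)=0$ for $x\in S$. In Proposition 3.2(b) we may therefore take the affine function

$$\Lambda(x):=F(x,\mu)-\int\Delta(z,x)\,\mu(dz).$$

For $x^0\in\Psi$ put $Q_i^0:=\{z\in Q_i:\ell_i(z,x^0)=0\}$. Call a unit vector $v$ *flat at $x^0$* if it is normal to $\Psi$ at $x^0$, lies in the tangent cone $\mathcal T$ of $D$ at $x^0$, and satisfies

$$v^T\nabla_x\ell_i(z)\le0\qquad\text{for all }i\text{ and all }z\in Q_i^0.$$

The sets $Q_i^0$, the normal cone and $\mathcal T$ depend only on the face of the polyhedron $\Psi$ that contains $x^0$ in its relative interior. There are finitely many faces.

*Suppose that no flat vector exists.* For each face, compactness of the set of unit normals provides $\kappa>0$ and finitely many pairs $(i,z)$ with $z\in Q_i^0$, having the following property. Every unit normal $v$ satisfies either $d(v,\mathcal T)\ge\kappa$, or $v^T\nabla_x\ell_i(z)\ge\kappa$ for one of these pairs.

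Write $x\in(C\cap X)\setminus\Psi$ as $x^0+tv$, where $x^0$ is its projection onto $\Psi$ and $\|v\|=1$. Then either $d(x,D)\ge\kappa t$, or $\ell_i(z,x)\ge\kappa t$ for one of the finitely many pairs. The density of $\mu$ is locally bounded below on its support. So Proposition 3.2 and (3.2) give $G(x)\ge\kappa t^{s+\tau}$, and (2.1) completes the proof of (a).

*Suppose that $v$ is flat at $x^0$.* For small $t>0$, the point $x(t):=x^0+tv$ lies in $D$ and has distance $t$ from $\Psi$. We estimate

$$\ell_i(z,x(t))=\ell_i(z,x^0)+t\,v^T\nabla_x\ell_i(z),\qquad z\in Q_i.$$

If $Q_i^0\ne\emptyset$, the first term is at most $-\kappa\,d(z,Q_i^0)$ by Hoffman's theorem. The second is at most $Lt\,d(z,Q_i^0)$ by flatness. If $Q_i^0=\emptyset$, the first term is at most $-\kappa$, because a bounded linear program attains its optimum. The second is then at most $Lt\|z\|$.

Hence, for small $t$, we have $\Delta(z,x(t))=0$ for $\mu$-almost all $z$ with $\|z\|\le\kappa/t$. Since $\Delta\le L\|z\|^2$ and $\Lambda(x(t))\le\varphi(\mu)$,

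$$G(x(t))\le L\int_{\|z\|>\kappa/t}\|z\|^2\,\mu(dz)\le L\exp(-\kappa/t^2).$$

Proposition 2.3 gives the lower bound in (b), and Theorem 5.1 gives the upper bound. □

**Example 5.3.** Let $\xi$ be standard normal and $C=\mathbb R$, so that $s=\tau=1$ in both problems below. For $f=|\xi-x|$ the objective has a positive second derivative, and (a) holds.

For $f=(\xi x-1)^+$ we have $\Psi=\{0\}$ and $0<G(x)\le|x|\exp(-1/(2x^2))$ for $x\ne0$, so (b) holds. Thus a single normally distributed entry of the technology matrix can rule out every Hölder estimate, even for simple recourse with a unique solution.

## 6. Conclusions

For the linear and quadratic recourse models of [11], we have turned the upper semicontinuity of solution sets into explicit rates under conditions that involve only the unperturbed distribution. For distributions satisfying the mass condition (3.4), the objective grows with order at most $s+2$ on polytopes and at most $2^{m-1}(2s+3)$ on piecewise $C^{1,1}$ convex bodies. The resulting Hölder exponents are attained (Theorem 4.1 and Example 4.3). For normal distributions, a Hölder rate and an exact logarithmic rate are the only possibilities (Theorem 5.2). Example 2.4 shows that convexity of the support alone gives no rate.

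The exponents describe the worst case in each class. An individual program may behave better, for instance under the strong convexity hypotheses of [12, 13, 15]. The estimates are one-sided unless the unperturbed solution is unique, and their constants depend on the program. Random recourse matrices and the chance constrained models of [11] are not treated here.

## References

[1] J.M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications* 83 (1981) 495–530.

[2] M. Claus and K. Spürkel, "Strong convexity for risk-averse two-stage models with fixed complete linear recourse," arXiv:1812.08109 (2018).

[3] A. Domínguez Corella and T.M. Lê, "On the growth of nonconvex functionals at strict local minimizers," arXiv:2409.01833 (2024).

[4] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge, 1998).

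[5] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[6] B.F. Lourenço, "Amenable cones: error bounds without constraint qualifications," *Mathematical Programming* 186 (2021) 1–48.

[7] C. Olech, "Extremal solutions of a control system," *Journal of Differential Equations* 2 (1966) 74–101.

[8] N. Peyrousset and B. Tran, "Stability of two-stage stochastic programs under problem-dependent costs," arXiv:2603.08087 (2026).

[9] S.T. Rachev and W. Römisch, "Quantitative stability in stochastic programming: the method of probability metrics," *Mathematics of Operations Research* 27 (2002) 792–818.

[10] W. Römisch, "Stability of stochastic programming problems," in: A. Ruszczyński and A. Shapiro, eds., *Stochastic Programming, Handbooks in Operations Research and Management Science, Vol. 10* (Elsevier, Amsterdam, 2003) pp. 483–554.

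[11] W. Römisch and R. Schultz, "Distribution sensitivity in stochastic programming," *Mathematical Programming* 50 (1991) 197–226.

[12] W. Römisch and R. Schultz, "Stability of solutions for stochastic programs with complete recourse," *Mathematics of Operations Research* 18 (1993) 590–609.

[13] W. Römisch and R. Schultz, "Lipschitz stability for stochastic programs with complete recourse," *SIAM Journal on Optimization* 6 (1996) 531–547.

[14] W. Römisch and R.J.-B. Wets, "Stability of ε-approximate solutions to convex stochastic programs," *SIAM Journal on Optimization* 18 (2007) 961–979.

[15] R. Schultz, "Strong convexity in stochastic programs with complete recourse," *Journal of Computational and Applied Mathematics* 56 (1994) 3–22.

[16] A. Shapiro, "Quantitative stability in stochastic programming," *Mathematical Programming* 67 (1994) 99–108.

[17] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory* (SIAM, Philadelphia, 2009).

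[18] J.F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization* 10 (2000) 1228–1248.

[19] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes* (Springer, New York, 1996).

[20] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," *Optimization* 31 (1994) 1–12.
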